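# When is the breakdown point a fundamental limit? Weak signals and the local statistics of the noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the multiplicative signal-plus-noise model with unitarily or orthogonally invariant noise, PCA fails below a breakdown point determined by the limiting noise eigen-spectrum. We show that whether the signal is really lost there depends on the noise eigenvalues at the scale of their spacing. Assuming only invariance, we prove that if the noise eigenvalues are contiguous to the signal-plus-noise eigenvalues for one fixed signal, then their energy-averaged local statistics are Wigner–Dyson: a sine process of possibly random density. When the noise spectrum and its local statistics converge to known limits, without outliers, the worst-case detection threshold equals the breakdown point in the Wigner–Dyson case and is zero in every other case. If the noise also has a regular density and violates the Dyson–Mehta variance law throughout its spectrum, then the number and strengths of the signals below the breakdown point can be estimated consistently, given a priori bounds on them.**

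## I. Introduction

Nadakuditi and Benaych-Georges [1], [2] located the SNR below which PCA fails in general unitarily invariant noise. Their result leaves open whether the signal is lost at that point or is only invisible to the principal components. In the classical Gaussian models it is lost: the eigenvalues with and without a weak signal are contiguous [3]–[5], although tests that use all the eigenvalues keep some power [3], [6].

This paper takes up the question for the general model of [1]. We show that:

1. contiguity forces Wigner–Dyson local statistics, for arbitrary invariant noise;
2. if the local statistics have a known limit, the worst-case detection threshold is the breakdown point or zero, according as that limit is Wigner–Dyson or not;
3. under a regularity assumption, a violation of the Dyson–Mehta variance law across the spectrum makes all signal eigenvalues below the breakdown point identifiable.

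The results are stated in Section III and proved in Section IV. Section V discusses extensions and limitations.

## II. The model and its local statistics

### A. The model & assumptions

Following [1], let
$$S_n=(I_n+P_n)^{1/2}X_n(I_n+P_n)^{1/2},\qquad P_n=\sum_{i=1}^r\sigma_iu_iu_i^*, \tag{1}$$
with $r$ and $\sigma_1\ge\dots\ge\sigma_r>0$ fixed and the $u_i$ orthonormal. Limits as $n\to\infty$ are in probability.

- **(A1)** $X_n\ge0$ is invariant in law under orthogonal ($\beta=1$) or unitary ($\beta=2$) conjugation.
- **(A2)** The empirical eigenvalue distribution of $X_n$ converges to a non-random $\mu_X$. The extreme eigenvalues converge to the endpoints $a$ and $b>0$ of its support.

Let $T(z)=\int t\,(z-t)^{-1}d\mu_X(t)$ and $\sigma_{\rm BREAK}=1/T(b^+)$. Under (A1) and (A2), for $i\le r$, $\lambda_i(S_n)$ tends to $T^{-1}(1/\sigma_i)>b$ if $\sigma_i>\sigma_{\rm BREAK}$, and to $b$ otherwise [1], [2].

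The $u_i$ are unknown and do not affect the law of the eigenvalues. We may therefore take them to be a uniformly random frame, which makes the eigenvalues a sufficient statistic.

### B. Local statistics

For an $n\times n$ matrix $X\ge0$ and an "energy" $E>0$, put
$$G_{X,E}(z)=\sum_{j=1}^n\frac1{n(\lambda_j(X)-E)-z},\qquad z\in\mathbb C^+ .$$
This is a magnified T-transform: the empirical T-transform at $E+z/n$ equals $-1-(E+z/n)G_{X,E}(z)$. It lies in the space $\mathcal H$ of functions
$$c_0+c_1z+\sum_j\Big(\frac1{x_j-z}-\frac{x_j}{1+x_j^2}\Big),$$
where $c_0,x_j\in\mathbb R$, $c_1\ge0$ and $\sum(1+x_j^2)^{-1}<\infty$. We give $\mathcal H$ the topology of locally uniform convergence. The sets $\{|G(i)|\le R\}$ are then compact, and convergence of functions implies vague convergence of their poles [7, Sec. 3].

The *local law* $\Pi(X)$ is the law of $(E,G_{X,E})$ for $E$ uniform on $(0,b)$. It is a statistic of the eigenvalues of $X$. Let $d$ metrize weak convergence of such laws.

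Let $(y_j)$ be the $\mathrm{Sine}_\beta$ process of unit density, the bulk limit of the GOE or GUE, and let $\mathsf s(z)=\mathrm{p.v.}\sum_j(y_j-z)^{-1}$. A law is *Wigner–Dyson* if under it
$$G(z)=c+\rho\,\mathsf s(\rho z),$$
where $c\in\mathbb R$, $\rho\ge0$, and $(E,c,\rho)$ is independent of $\mathsf s$. For $\rho=0$ this means $G\equiv c$. We write $\mathcal W$ for the set of these laws.

Some of the results use two more assumptions.

- **(A3)** $\Pi(X_n)$ converges to a non-random law $\Pi_X$.
- **(A4)** $\mu_X$ has a density that is continuous and positive on $(a,b)$. Under $\Pi_X$, almost surely $\lim_{\eta\to\infty}G(i\eta)=g(E):=\int(t-E-i0)^{-1}d\mu_X(t)$.

Under (A4), we say that the *Dyson–Mehta law* holds at $E$ if, under $\Pi_X$,
$$\lim_{\eta\to\infty}\eta^2\,\mathbb E\big[\min\{|G(i\eta)-g(E)|^2,1\}\,\big|\,E\big]=\frac1{2\beta}. \tag{2}$$
This is the variance formula of [8] for the test function $(x-i\eta)^{-1}$.

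## III. Characterizing when the breakdown point is fundamental

We call $X_n$ *contiguous* to $S_n$ if every sequence of eigenvalue events whose probability vanishes for $S_n$ also has vanishing probability for $X_n$. Equivalently, any detector whose miss probability tends to zero has false alarm probability tending to one.

*Theorem 3.1 (Contiguity forces Wigner–Dyson statistics):* Assume only (A1), and define $\Pi$ with any $b>0$. If $X_n$ is contiguous to $S_n$ for some $r\ge1$ and some $\sigma_1,\dots,\sigma_r>0$, then
$$d(\Pi(X_n),\mathcal W)\to0 .$$

*Theorem 3.2 (Dichotomy for detection):* Assume (A1)–(A3).

a) If $\Pi_X\notin\mathcal W$, then for all $r\ge1$ and all $\sigma_i>0$, $\Pi(S_n)$ converges to a non-random limit different from $\Pi_X$. Hence, if $\varepsilon_n\to0$ slowly enough, the single test $d(\Pi(\cdot),\Pi_X)>\varepsilon_n$ has vanishing error probabilities against every fixed signal.

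b) If $\Pi_X\in\mathcal W$ and $\sigma_1\le\sigma_{\rm BREAK}$, then there is a noise sequence satisfying (A1)–(A3), with the same $\mu_X$ and $\Pi_X$, for which the total variation distance between the eigenvalue laws with and without this signal tends to zero.

Above $\sigma_{\rm BREAK}$ the largest eigenvalue detects the signal. So the worst-case threshold over all noise with given $(\mu_X,\Pi_X)$ is $\sigma_{\rm BREAK}$ if $\Pi_X\in\mathcal W$, and $0$ otherwise.

*Theorem 3.3 (Estimation below the breakdown point):* Assume (A1)–(A4).

a) If two signals give the same limit of $\Pi(S_n)$, then they give the same value of
$$\sum_{i=1}^r\frac{\sigma_i^2}{|1-\sigma_iT(E+i0)|^2} \tag{3}$$
for almost every $E\in(a,b)$ at which (2) fails.

b) Suppose that (2) fails for almost every $E\in(a,b)$. Then, among signals with $\sigma_1<\sigma_{\rm BREAK}$, the limit of $\Pi(S_n)$ determines $r$ and $\sigma_1,\dots,\sigma_r$. These can be estimated consistently from the eigenvalues of $S_n$, given $\Pi_X$, a bound on $r$, and a compact subset of $(0,\sigma_{\rm BREAK})$ containing the $\sigma_i$.

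### A. Two noises with the same breakdown point

Let $\mu_X$ be the Marchenko–Pastur law of ratio $c<1$, so that $\sigma_{\rm BREAK}=\sqrt c$. In real white Wishart noise, a single signal with $\sigma<\sqrt c$ cannot be detected consistently [3].

Now keep the isotropic eigenvectors, but draw the eigenvalues independently from $\mu_X$. The mean of $G_{X_n,E}(z)$ tends to $g(E)$. Its poles in $[-R,R]$ converge to a Poisson process, independently at distinct energies, and the other poles contribute variance $O(1/R)$. Thus (A1)–(A4) hold.

In the limit, $G(i\eta)-g$ has second moment $\operatorname{Im}g/\eta$ and fourth moment $O(\eta^{-2})$, so (2) fails throughout $(a,b)$. PCA breaks down at the same SNR as before, but arbitrarily weak fixed signals can now be detected, counted and measured.

### B. Connection with random matrix universality

At the microscopic scale, each signal acts as one step of the bead chain of Najnudel and Virág [9], which extends Boutillier's process [11]. We use two of their results.

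- If the $w_j$ are i.i.d. gamma variables of shape $\beta/2$, independent of $(y_j)$, then for every real $c$ the zeros of $c+\mathrm{p.v.}\sum_jw_j/(y_j-z)$ again form a $\mathrm{Sine}_\beta$ process [9, Sec. 6].
- The number of $y_j$ in an interval of length $L$ has variance $O(\log(2+L))$, and $y_j\sim j$ almost surely [10, Thm. 1, Prop. 5].

That a rank-one perturbation changes Poisson statistics is known in physics [12]. The sine process has been characterized by its free energy [13] and by the DLR equations [14]. Theorem 3.1 instead starts from a statistical hypothesis, with no energy or Gibbs assumption.

The local law is a variant of the tagged empirical field of [15]. Sections IV-B to IV-D adapt ideas developed for Dyson Brownian motion: subordination [16], characteristics [17], Hölder regularity and coupling [18], [19], and a weighted resolvent observable [20].

## IV. Derivation of the results

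We write $\eta=\operatorname{Im}z$. A Herglotz function is an analytic map $F:\mathbb C^+\to\overline{\mathbb C^+}$. It satisfies
$$|F'|\le\operatorname{Im}F/\eta,\qquad|F''|\le2\operatorname{Im}F/\eta^2, \tag{4}$$
and $\eta\operatorname{Im}F(i\eta)$ is nondecreasing.

### A. One signal is one step of a Markov chain

Call a random Herglotz function $G$ *stationary* if its law is invariant under real translations of $z$. Then $g=\lim_{\eta\to\infty}G(i\eta)$ exists almost surely, is finite and translation invariant, and
$$\mathbb E[\Psi(G(z))\mid g]=\Psi(g)$$
for every bounded continuous $\Psi$ on $\overline{\mathbb C^+}$ that is analytic inside [7, Lemmas 2.5 and 5.4]. In particular $c_1=0$. Taking $\Psi(y)=e^{iy}$ shows that $G\equiv g$ when $g$ is real. When $g$ is not real and $G\in\mathcal H$, there are infinitely many poles.

If $H$ is the Stieltjes transform of a measure of mass $\nu$, then $iH/(H+iR)$ is that of a measure of mass $\nu/R$. Its imaginary part is at least $1/2$ where $|H|\ge R$. This gives Kolmogorov's inequality
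$$\mathrm{Leb}\{x:|H(x+i\eta)|\ge R\}\le2\pi\nu/R. \tag{5}$$
Hence the set $\mathcal M$ of all limit points of sequences $\Pi(X_n)$, with $X_n\ge0$ deterministic, is compact. A translation of $z$ moves $E$ by $O(1/n)$. So under every law in $\mathcal M$, $G$ is stationary given $E$, and
$$\mathbb P(|G(z)|>R)\le2\pi/(bR)\quad\text{for all }z. \tag{6}$$

Let $F\in\mathcal H$ be nonconstant, with $c_1=0$ and poles $x_j$. Take i.i.d. gamma weights $w_j$ of mean $1$ and variance $2/\beta$, and set
$$M(z)=\sum_j\frac{w_j-1}{x_j-z},\qquad\tilde F=F+M,\qquad F^+=F-\frac{\tilde F'}{\tilde F}. \tag{7}$$
For constant $F$ set $F^+=F$. Since $\tilde F$ is Herglotz,
$$|F^+-F|\le1/\eta, \tag{8}$$
so the value at $i\infty$ is conserved. If $F=h+\sum_j(x_j-z)^{-1}$ is a finite sum with $h\ne0$, then $F^+$ has the same form, and its poles are the eigenvalues of
$$\operatorname{diag}(x)+h^{-1}\sqrt w\sqrt w^{\,T}. \tag{9}$$

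The step is continuous in law at nonconstant $F$. Indeed, let $F_n\to F$, all with $c_1=0$, and give matching poles in $[-R,R]$ the same weights. The other poles contribute variance at most $C\operatorname{Im}F_n(iR)/R$ to $M(z)$, which vanishes as $n\to\infty$ and then $R\to\infty$. Approximation by finite sums now shows that $F^+\in\mathcal H$. Iterating (7) with fresh weights defines a chain $(F_t)$.

Put $v(y)=\operatorname{Im}y/|y|^2$, $Y=\tilde F'/\tilde F-F'/F$ and $Y^0=(M/F)'$. Then $Y^0$ is centered, $|Y|\le2/\eta$, and $Y=Y^0-(M/F)Y$. Since $\sum_j|x_j-z|^{-2}=\operatorname{Im}F/\eta$, the Marcinkiewicz–Zygmund and Hölder inequalities give, for each $p\ge2$,
$$\|M/F\|_p^2\le\frac{Cv(F)}\eta,\qquad\|Y^0\|_p^2+\|Y\|_p^2\le\frac{Cv(F)}{\eta^3},\qquad\|Y-Y^0\|_p\le\frac{Cv(F)}{\eta^2}. \tag{10}$$

For $\sigma>0$ let $h=h_\sigma(E)=(1+\sigma)/(\sigma E)$. If $(E,G)$ has law $\Pi$, let $K_\sigma\Pi$ be the law of $(E,(G+h)^+-h)$. By (8) and the invariance result of [9], $K_\sigma$ fixes every law in $\mathcal W$.

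*Proposition 4.1:* Let $X_n\ge0$ be deterministic with $\Pi(X_n)\to\Pi$, and let $\sigma^{(n)}\to\sigma>0$. Let $u$ be a random unit vector with $\|u-u^\circ\|\to0$, where $u^\circ$ is uniform. Then the matrix $S_n$ in (1) with $P_n=\sigma^{(n)}uu^*$ satisfies $\Pi(S_n)\to K_\sigma\Pi$.

*Proof:* We have
$$\frac{\det(S_n-\lambda)}{\det(X_n-\lambda)}=1+\sigma^{(n)}u^*X_n(X_n-\lambda)^{-1}u .$$
Set $\lambda=E+z/n$ and divide by $\sigma^{(n)}E$. This gives $G_{S_n,E}=G_{X_n,E}-H_n'/H_n$, with the Herglotz function
$$H_n(z)=h_{\sigma^{(n)}}(E)+\Big(1+\frac z{nE}\Big)u^*(X_n-\lambda)^{-1}u .$$
The spectral measures of $u$ and $u^\circ$ differ by a signed measure of variation at most $2\|u-u^\circ\|$. By (5) we may therefore replace $u$ by $u^\circ$, whose squared coordinates in the eigenbasis are $w_j/\sum_lw_l$. Thus $H_n=\tilde F+o(1)$ with $F=G_{X_n,E}+h$.

Where the limiting $G$ is nonconstant, continuity of the step identifies the limit of $G_{S_n,E}$. Where it is constant, any limit of $G_{S_n,E}$ is stationary and has the same real value at $i\infty$, so it equals that constant.

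For two independent energies, the weights in the two windows are disjoint with probability tending to one, so the limits are independent. Hence the first two moments of $\int f\,d\Pi(S_n)$ converge as required, for every bounded continuous $f$. ∎

It follows that $K_\sigma\mathcal M\subset\mathcal M$ and, by a diagonal argument, that $K_\sigma\Pi$ is jointly continuous on $(0,\infty)\times\mathcal M$. By conditioning, the proposition extends to random $X_n$ independent of $u^\circ$.

Generate the $u_i$ by Gram–Schmidt from independent uniform vectors, and apply the commuting factors $(I_n+\sigma_iu_iu_i^*)^{1/2}$ one at a time. We obtain
$$\Pi(X_n)\to\Pi\quad\Longrightarrow\quad\Pi(S_n)\to K_{\sigma_1}\cdots K_{\sigma_r}\Pi . \tag{11}$$
The order is arbitrary, so the $K_\sigma$ commute on $\mathcal M$.

Contiguity does not make the local law invariant under the chain. It only gives the law an arbitrarily long past. We therefore need the following result.

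*Theorem 4.2 (Laws with an infinite past):* For every $\sigma>0$, the set $\mathcal A=\bigcap_{k\ge1}K_\sigma^k\mathcal M$ is contained in $\mathcal W$.

Its proof occupies the next three subsections.

### B. Transport along characteristics

*Lemma 4.3:* Fix $q$, and let $\xi\ge\xi_0(q)$. Let $\gamma\in\mathbb C^+$, $z_t=z_0+t/\gamma$, $\eta_t=\operatorname{Im}z_t$ and $m\le\xi^q$. Suppose that $F_0$ is deterministic and that
$$|F_0(z_0)-\gamma|\le\xi/\eta_0,\qquad\eta_m\operatorname{Im}\gamma\ge\xi^3 .$$
Then, with probability at least $1-\xi^{-q}$, we have $|F_t(z_t)-\gamma|\le\xi^2/\eta_t$ for all $t\le m$.

*Proof:* Let $v=v(\gamma)=\eta_t-\eta_{t+1}$ and $e_t=F_t(z_t)-\gamma$. Stop at the first time that $|e_t|>\xi^2/\eta_t$.

Before that time $|e_t|\le\operatorname{Im}\gamma/\xi$. Also $|z_{t+1}-z_t|\le\eta_t/\xi^3$, so by (4) $F_t$ stays within $\operatorname{Im}\gamma/2$ of $\gamma$ on $[z_t,z_{t+1}]$. Expanding $F_t$ and $F_t'/F_t$ about $z_t$, and using (4) and (10), gives
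$$e_{t+1}=(1+\alpha_t)e_t-Y^0_t(z_{t+1})+Z_t,\qquad\alpha_t=\frac{F_t'(z_t)}{\gamma F_t(z_t)} .$$
Here, conditionally on the past,
$$\|Y_t^0\|_p^2\le\frac{Cv}{\eta_t^3},\qquad\|Z_t\|_p\le\frac{Cv}{\eta_t^2},\qquad|\alpha_t|\le\frac v{\eta_t}\Big(1+\frac{C\xi^2}{\eta_t\operatorname{Im}\gamma}\Big).$$

We have $\sum_{s<t}v/\eta_s^2\le1/\eta_t$. By the Burkholder and Minkowski inequalities, the stopped sum $\sum_{s<t}(Z_s-Y_s^0)$ therefore has $L^p$ norm at most $C_p/\eta_t$. Taking $p$ large, it is at most $\xi/\eta_t$ in modulus for all $t\le m$, with probability at least $1-\xi^{-q}$.

On this event, up to and including the stopping time,
$$|e_t|\le2\xi/\eta_t+\sum_{s<t}|\alpha_s||e_s| .$$
Moreover $\prod_{s<l<t}(1+|\alpha_l|)\le C\eta_s/\eta_t$ and $v/\eta_s\le1/(t-s)$. Gronwall's inequality gives $|e_t|\le C\xi\log(2+m)/\eta_t<\xi^2/\eta_t$. So the process is not stopped. ∎

### C. An infinite past implies rigidity

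For $\gamma\in\mathbb C^+$ put $\rho=\operatorname{Im}\gamma/\pi$. Call $F$ *$(\gamma,B)$-rigid* if, for a nondecreasing sequence $(x_j)_{j\in\mathbb Z}$,
$$F(z)=\operatorname{Re}\gamma+\lim_{N\to\infty}\sum_{|j|\le N}\frac1{x_j-z},\qquad\sum_j\frac{(x_j-j/\rho)^2}{(1+|j|)^{21/20}}\le B. \tag{12}$$
Below, $\Gamma$ is a compact subset of $\mathbb C^+$.

*Lemma 4.4:* Under $\Pi\in\mathcal A$, let $F=G+h_\sigma(E)$ and $\gamma=F(i\infty)$. The probability that $\gamma\in\Gamma$ and $F$ is not $(\gamma,B)$-rigid tends to zero as $B\to\infty$, uniformly in $\Pi$.

*Proof:* Take a large dyadic $L$, and put $\xi=L^{1/200}$ and $m=L^{20}$. Write $F=F_m$, with $F_0$ coming from a law in $\mathcal M$. We work on the event that $F_0$ is nonconstant. We first show that, outside an event of probability $C/\xi$, one of the following holds:
$$\operatorname{Im}F(iL)\le2/\xi, \tag{13}$$
$$|F(z)-F(iL)|\le C\xi^2/\eta\quad\text{on }\mathcal B=[-L,L]+i[2\xi^4,2L]. \tag{14}$$

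For $z\in\mathbb C^+$, the map $\zeta\mapsto z-m/F_0(\zeta)$ sends $\mathbb C^+$ into $\{\operatorname{Im}\zeta>\eta\}$ and has a finite limit at $i\infty$. By the Denjoy–Wolff theorem it has a unique fixed point $\omega(z)$, which is attracting and hence analytic in $z$.

The identity $z=\omega+m/F_0(\omega)$ shows that $\omega$ is injective. The function $\Phi=F_0\circ\omega$ is stationary and maps into $\mathbb C^+$. Apply Lemma 4.3 conditionally on $F_0$, starting from $\omega(z)$. For any fixed $q$, with probability at least $1-\xi^{-q}$,
$$|F(z)-\Phi(z)|\le\xi^2/\eta,\qquad\text{provided }\eta\operatorname{Im}\Phi(z)\ge\xi^3. \tag{15}$$

Suppose that $\operatorname{Im}\Phi(iL)<1/\xi$. By stationarity $\operatorname{Im}\Phi(i\infty)>0$, so some $\eta>L$ has $\eta\operatorname{Im}\Phi(i\eta)=L/\xi$. Then (15) and monotonicity give $L\operatorname{Im}F(iL)\le2L/\xi$, which is (13).

Suppose instead that $\operatorname{Im}\Phi(iL)\ge1/\xi$. By (6), (15) and $\mathbb P(h_\sigma(E)>R)\le C/R$, we may assume that $|\Phi(iL)|\le\xi$. Harnack's inequality gives $\operatorname{Im}\Phi\ge1/(CL\xi)$ on $\mathcal B_1=[-2L,2L]+i[1,3L]$. Hence $|\omega(z)-z|\le R:=mL^2$ there.

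Since $\omega$ is injective, the area formula gives
$$\int_{[-\ell,\ell]+i[1,3L]}|\omega'|^2\,\mathbf 1_{\{|\omega-z|\le R\}}\le(2\ell+2R)(3L+R).$$
Let $\ell\to\infty$ and use stationarity. The same integral over $\mathcal B_1$ then has expectation at most $CmL^3$. Outside an event of probability $C/L$ it is at most $mL^4$, and then $|\omega'|\le\sqrt m\,L^2$ on $\mathcal B$.

As $1/\Phi=(z-\omega)/m$, we get $|(1/\Phi)'|\le2L^{-8}$, and so $|\Phi-\Phi(iL)|\le1/L$ on $\mathcal B$. Applying (15) on an $L^{-3}$-net and interpolating with (4) gives (14).

With probability at least $1-CL_0^{-1/200}$, the alternative thus holds for every dyadic $L\ge L_0$. Let $\gamma\in\Gamma$, and take $L_0$ large in terms of $\Gamma$. Then (13) fails for all sufficiently large $L$. If (14) holds at all dyadic scales above $L$, summing over them gives $|F(iL)-\gamma|\le C\xi^2/L$, so (13) also fails at $L$. By downward induction, (14) holds for every dyadic $L\ge L_0$, with $\gamma$ in place of $F(iL)$.

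We pass to the counting function by Pleijel's argument. For a real point $x$,
$$-\arg(x-z)=\pi\mathbf 1_{\{x<\operatorname{Re}z\}}+\eta\operatorname{Re}\frac1{x-z}+O\Big(\eta\operatorname{Im}\frac1{x-z}\Big).$$
Subtract this identity at $2i\xi^4$ from the one at $s+2i\xi^4$, where $0\le s\le L$, and sum over the poles:
$$\pi\,\#\{j:0\le x_j<s\}=\operatorname{Im}\int_{2i\xi^4}^{s+2i\xi^4}F\,dz+O(\xi^4)=\pi\rho s+O(\xi^4).$$
The last equality follows by lifting the contour to height $L$. The same estimate holds to the left of $0$.

Therefore $|x_j-j/\rho|\le C(\Gamma,L_0)(1+|j|)^{1/50}$, which gives the bound in (12). The series in (12) tends to $i\pi\rho$ at $i\infty$, so the constant is $\operatorname{Re}\gamma$. ∎

### D. Rigid configurations are forgotten

Let $f(F)$ be a bounded $C^1$ function, with bounded gradient, of finitely many values of $F$. For an integer $\tau$ set
$$\mathcal O(F)=\frac1\pi\int\frac{\sqrt\tau}{x^2+\tau}\,f(F(x+\cdot))\,dx .$$

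*Lemma 4.5:* Let $F_0$ and $\hat F_0$ be $(\gamma,B)$-rigid, the second with distinct poles. Then $\mathbb E\mathcal O(F_\tau)-\mathbb E\mathcal O(\hat F_\tau)\to0$ as $\tau\to\infty$, uniformly over such pairs with $\gamma\in\Gamma$.

*Proof:* *1) Linearization.* Fix a large $\tau$. By continuity of the step, we may truncate both series to $|j|\le N$, with $N$ arbitrarily large, and replace $\operatorname{Re}\gamma$ by an arbitrarily close $h\neq0$. No constant below depends on $N$ or $h$.

Interpolate linearly between the two initial configurations, with parameter $s\in(0,1)$. This preserves the bound in (12) and makes the poles distinct. Run all the chains with the same weights, and put $\delta_j=\partial_sx_j$. It suffices to show that $\mathbb E|\partial_s\mathcal O(F_\tau)|\to0$, uniformly in $s$.

Let $p_{ij}$ be the squared $j$th coordinate of the $i$th unit eigenvector of (9). First-order perturbation theory gives $\delta_i^+=\sum_jp_{ij}\delta_j$. With $w_i^+=1/\tilde F'(x_i^+)$, we have
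$$p_{ij}=\frac{w_i^+w_j}{(x_i^+-x_j)^2},\qquad-\frac1{\tilde F(z)}=-\frac1h+\sum_i\frac{w_i^+}{x_i^+-z}. \tag{16}$$
The Sherman–Morrison formula gives
$$\sum_i\frac{p_{ij}}{x_i^+-z}=\frac1{x_j-z}-\frac{w_j}{(x_j-z)^2\tilde F(z)}. \tag{17}$$

*2) A good event.* Let $z_t=i\sqrt\tau-(\tau-t)/\gamma$, $\eta_t=\operatorname{Im}z_t$, $v=v(\gamma)$ and $\psi_t(x)=\operatorname{Im}(x-z_t)^{-1}$. At time $t$ define
$$\mathcal E_t=\sum_j\psi_t(x_j)\delta_j^2,\qquad\mathcal V_t=\min_c\sum_j\psi_t(x_j)(\delta_j-c)^2 .$$
If $|\zeta|\asymp\operatorname{Im}\zeta\asymp\tau$, then initially $|x_j-\zeta|\asymp|j|+\tau$. So (12), Cauchy–Schwarz and comparison with the lattice $\mathbb Z/\rho$ give
$$\mathcal V_0\le\mathcal E_0\le C\tau^{1/20},\qquad|F_0(\zeta)-\gamma|\le C\tau^{1/40-1}.$$

Let $\Omega_t$ be the event that, at the points $z_l$, $z_{l+1}$ and $z_{l+1}+i\eta_{l+1}$,
$$|F_l-\gamma|\le\tau^{-1/5}\ \ (l\le t),\qquad|\tilde F_l-\gamma|\le2\tau^{-1/5}\ \ (l<t).$$
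On $\Omega_t$, (10) shows that the bound on $\tilde F_t$ fails with conditional probability $O(\tau^{-10})$. Together with Lemma 4.3 for $\xi=\tau^{1/30}$, this gives $\mathbb P(\Omega_\tau^c)=O(\tau^{-9})$.

*3) Decay of the variance.* Work on $\Omega_t$, with the bound on $\tilde F_t$ in force. Write $z,\eta,\psi$ for $z_{t+1},\eta_{t+1},\psi_{t+1}$, and note that $\psi/\psi_t=1+O(1/\eta)$. For any $c$,
$$\sum_i\psi(x_i^+)(\delta_i^+-c)^2=\sum_j(\delta_j-c)^2\sum_ip_{ij}\psi(x_i^+)-\mathcal D, \tag{18}$$
where $\mathcal D=\sum_{i,j}\psi(x_i^+)p_{ij}(\delta_j-\delta_i^+)^2$. Since $z_t=z-1/\gamma$, (17) yields
$$\sum_ip_{ij}\psi(x_i^+)=\psi_t(x_j)\Big[1+O\Big(\frac{1+w_j}{\tau^{1/5}\eta}\Big)\Big]+(1-w_j)\operatorname{Im}\frac1{\gamma(x_j-z)^2}. \tag{19}$$

For real $x,y$ we have $\eta|x-y|\le|x-z||y-z|$. By (16), this gives $p_{ij}\ge w_i^+w_j\psi(x_i^+)\psi(x_j)$. Hence
$$\mathcal D\ge\Big(\sum_iw_i^+\psi(x_i^+)^2\Big)\min_c\sum_jw_j\psi(x_j)(\delta_j-c)^2 .$$
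By (16) again, the first factor is at least
$$\frac13\Big[\frac{v(\tilde F_t(z))}{\eta}-\frac{v(\tilde F_t(z+i\eta))}{2\eta}\Big]=\frac{v+o(1)}{6\eta}.$$
The second factor equals
$$\frac1{\operatorname{Im}\tilde F_t(z)}\sum_{j<l}w_jw_l\,\psi(x_j)\psi(x_l)(\delta_j-\delta_l)^2 .$$
The denominator is $\operatorname{Im}\gamma+o(1)$, and the sum has conditional mean $(\operatorname{Im}\gamma+o(1))\mathcal V_t$.

In (18), take for $c$ the minimizer in $\mathcal V_t$. We have then bounded $\mathcal V_{t+1}$ by a quadratic polynomial in the weights. Its conditional mean is at most $(1-v/(7\eta))\mathcal V_t$, and its conditional $L^2$ norm is at most $C\mathcal V_t$. By Cauchy–Schwarz, the restriction on $\tilde F_t$ changes this mean by $O(\tau^{-5})\mathcal V_t$. Thus
$$\mathbb E[\mathcal V_{t+1};\Omega_{t+1}]\le\Big(1-\frac v{8\eta_{t+1}}\Big)\mathbb E[\mathcal V_t;\Omega_t].$$
The product of these factors is at most $(\eta_\tau/\eta_0)^{1/8}$. Taking $c=0$ and dropping $\mathcal D$ gives the same recursion for $\mathcal E_t$, with factor $1+C\tau^{-1/5}/\eta_{t+1}$. Therefore
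$$\mathbb E[\mathcal V_\tau;\Omega_\tau]\le C\tau^{1/20-1/16},\qquad\mathbb E[\mathcal E_\tau;\Omega_\tau]\le C\tau^{1/20}. \tag{20}$$

*4) The observable.* The semigroup property of the Poisson kernel gives $|\partial\mathcal O/\partial x_j|\le C\psi_\tau(x_j)$. A common translation of the poles can be moved onto the kernel, so $|\sum_j\partial\mathcal O/\partial x_j|\le C/\sqrt\tau$.

On $\Omega_\tau$, the minimizer $c$ in $\mathcal V_\tau$ satisfies $c^2\le C\mathcal E_\tau$. Writing $\delta_j=(\delta_j-c)+c$, we obtain
$$|\partial_s\mathcal O|\le C\sqrt{\mathcal V_\tau}+C\sqrt{\mathcal E_\tau/\tau}.$$
By (20), the expectation over $\Omega_\tau$ tends to zero.

For $\Omega_\tau^c$ we need only a crude bound. Define $\psi^*$ and $\mathcal E^*_t$ using the fixed point $z^*=i\tau^2$. By (8), $F_t(z^*)=\gamma+o(1)$ for all $t\le\tau$. So $\operatorname{Im}\tilde F_t(z^*)$ is a combination of gamma weights with coefficients at most $\tau^{-2}$ and mean at least some $c>0$. Its Laplace transform at $\lambda$ is at most $(1+2\lambda/(\beta\tau^2))^{-c\beta\tau^2/2}$, so its second negative moment is bounded.

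Now (17) and (18) give $\mathbb E\mathcal E_{t+1}^*\le(1+C\tau^{-2})\mathbb E\mathcal E_t^*$, while $\mathcal E_0^*\le C\tau^{1/10}$. Since $\psi_\tau\le\tau^{3/2}\psi^*$, we get $\mathbb E|\partial_s\mathcal O|^2\le C\tau^4$. By Cauchy–Schwarz, $\Omega_\tau^c$ contributes $o(1)$. ∎

*Proof of Theorem 4.2:* By compactness and continuity, $K_\sigma\mathcal A=\mathcal A$. Fix $\Pi\in\mathcal A$. For every $\tau$ we can thus write $F=G+h_\sigma(E)$ as $F_\tau$, where $F_0$ comes from a law in $\mathcal A$ and has the same $(E,\gamma)$. If $\gamma$ is real, $F$ is constant.

Otherwise let $\hat F_0(z)=\operatorname{Re}\gamma+\rho\,\mathsf s(\rho z)$, with $\mathsf s$ independent of $(E,\gamma)$. The bounds of [10] give $\mathbb E\min\{(y_j-j)^2,j^2\}=O(\log^2(2+|j|))$ and $y_j\sim j$. So $\hat F_0$ is almost surely $(\gamma,B)$-rigid for some $B$.

Let $\theta(E,\gamma)$ be bounded and vanish for $\gamma\notin\Gamma$. Stationarity and the invariance of the sine process give
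$$\mathbb E\,\theta\,[f(F)-f(\hat F_0)]=\mathbb E\,\theta\,[\mathcal O(F_\tau)-\mathcal O(\hat F_\tau)].$$
Let $\tau\to\infty$ and then $B\to\infty$, using Lemmas 4.4 and 4.5. The left side must vanish. So $F$ and $\hat F_0$ have the same law given $(E,\gamma)$, and $\Pi\in\mathcal W$. ∎

### E. Detection

Let $\mathbb Q_n$ be the law of the noise eigenvalues. Let $\mathsf K_n$ be the Markov kernel on spectra that applies (1) with a fresh uniform frame. The eigenvalues of $S_n$ have law $\mathbb Q_n\mathsf K_n$.

*Proof of Theorem 3.1:* Contiguity is transitive and is preserved when one kernel is applied to both laws. So $\mathbb Q_n$ is contiguous to $\mathbb Q_n\mathsf K_n^k$ for every fixed $k$.

Under $\mathbb Q_n\mathsf K_n^k$, the distance from the local law to $K_{\sigma_1}^k\mathcal M$ tends to zero. Otherwise this would fail along some deterministic initial spectra with convergent local laws, contradicting (11) and commutativity.

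By contiguity, $d(\Pi(X_n),K_{\sigma_1}^k\mathcal M)\to0$ for every $k$. These compact sets decrease to a subset of $\mathcal W$, by Theorem 4.2. ∎

*Proof of Theorem 3.2:* a) The limit is given by (11). If it equals $\Pi_X$, then iteration and commutativity place $\Pi_X$ in $K_{\sigma_1}^k\mathcal M$ for every $k$. Hence $\Pi_X\in\mathcal W$.

b) Let $X_n^{(k)}$ be invariant with eigenvalue law $\mathbb Q_n\mathsf K_n^k$, and fix $k$. Its local law tends to $\Pi_X$, because every $K_\sigma$ fixes $\Pi_X$. By interlacing, its empirical distribution tends to $\mu_X$. No step decreases an eigenvalue, so the smallest one tends to $a$.

The $k$ frames are asymptotically orthogonal. Up to $o(1)$, the eigenvalues are therefore those of (1) with each $\sigma_i$ repeated $k$ times. By [2], the largest tends to $b$.

Choose $k_n\to\infty$ so slowly that these limits hold uniformly for $k\le k_n$. Take as noise $X_n^{(N)}$, with $N$ uniform on $\{1,\dots,k_n\}$. Adding the signal replaces $N$ by $N+1$, so the total variation distance is at most $1/k_n$. ∎

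### F. A sum rule for the signal eigenvalues

Estimation requires us to compare two different signals, and here Theorem 4.2 does not help. We instead compute the rate at which a signal drives the fluctuations toward the value in (2).

Let $G\in\mathcal H$ be stationary with non-random $g=G(i\infty)\in\mathbb C^+$. Put
$$\kappa(y)=\frac{y-g}{y-\bar g},\qquad D(\eta)=\mathbb E|\kappa(G(i\eta))|^2,\qquad\epsilon(\eta)=\frac{D(\eta/4)}{\eta^{1/2}}+\frac1{\eta^{5/2}} .$$
By subharmonicity and stationarity, $D$ is convex, and it decreases to $0$. For real $\chi\in C_c^\infty(\mathbb C^+)$ define
$$Q_\chi(\eta)=4\int_\eta^\infty(s-\eta)\,\mathbb E\big[\chi(G(is))\,|G'(is)|^2\big]\,ds .$$

Call a real function $\phi$ a *potential* of $\chi$ if it is a smooth function of $\kappa$ on the closed unit disc, $\partial\bar\partial\phi=\chi$, and $\phi(g)=0$. The Green potential, minus a constant, is an example. For any potential,
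$$Q_\chi(\eta)=\mathbb E\,\phi(G(i\eta)). \tag{21}$$
Indeed, the Laplacian of $\phi\circ G$ is $4\chi(G)|G'|^2$, its expectation does not depend on $\operatorname{Re}z$, and the right side vanishes at infinity together with its derivative. Absolute convergence follows from the case $\chi\ge0$.

*Proposition 4.6 (Sum rule):* Fix $h\in\mathbb R$ and put $v_h(y)=v(y+h)$. Let $Q^+_\chi$ be defined from $G^+=(G+h)^+-h$. As $\eta\to\infty$,
$$\int_\eta^\infty(Q_\chi-Q_\chi^+)(s)\,ds=Q_{\chi v_h}(\eta)-\frac{\chi(g)v_h(g)}{2\beta\eta^2}+O(\epsilon(\eta)), \tag{22}$$
and $Q^+_\chi(\eta)-Q_\chi(\eta)=O(\epsilon(\eta))$.

*Proof:* By adding the real part of a cubic polynomial in $\kappa$, choose a potential with
$$\phi(y)=\chi(g)|y-g|^2+O(|y-g|^3),\qquad\partial\phi(-h)=0 .$$
Put $F=G+h$ and $\Delta=G^+-G=-G'/F-Y$, evaluated at $i\eta$. Write $\mathbb E_w$ for expectation over the weights. Let $A$ be the supremum of $|\kappa\circ G|$ on $\{|z-i\eta|\le\eta/2\}$. Subharmonicity gives $\mathbb EA^2\le CD(\eta/4)$. We claim that
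$$\mathbb E_w\phi(G^+)-\phi(G)=-2\operatorname{Re}\frac{\partial\phi(G)\,G'}F+\frac{\chi(g)v_h(g)}{\beta\eta^3}+O\big(A^2\eta^{-3/2}+\eta^{-7/2}\big). \tag{23}$$

Suppose that $A>1/4$. We have $|\partial\phi(G)|\le C|F|$, and (10) gives $|\mathbb E_wY|\le C/(|F|\eta^2)$. By (8), the Taylor remainder is also $O(\eta^{-2})$. This proves (23) in this case.

Suppose that $A\le1/4$. Then $|\partial\phi(G)|\le CA$, $|G'|\le CA/\eta$ and $|G''|\le CA/\eta^2$. Since $Y=Y^0-(M/F)Y^0+(M/F)^2Y$ and $\mathbb E_wM^2=2G'/\beta$, (10) gives
$$\mathbb E_wY=-\beta^{-1}(G'/F^2)'+O(\eta^{-5/2})=O(A\eta^{-2}+\eta^{-5/2}).$$
This accounts for the first-order Taylor term.

The remainder is $|\Delta|^2(\chi(g)+O(A+1/\eta))$. By (10), $\|\Delta+M'/F\|_2\le C(A/\eta+\eta^{-2})$. Moreover,
$$\mathbb E_w|M'|^2=\frac2\beta\sum_j\frac1{|x_j-i\eta|^4}=\frac{\operatorname{Im}G/\eta-\operatorname{Re}G'}{\beta\eta^2}=\frac{\operatorname{Im}g+O(A)}{\beta\eta^3}.$$
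Together with $2A\eta^{-5/2}\le A^2\eta^{-3/2}+\eta^{-7/2}$, these estimates prove (23).

Let $J(\eta)$ be the expectation of the first term on the right of (23). The function $\partial\phi$ is analytic near the real axis and vanishes at $-h$. So $\partial\phi(G)G'/F$ is $(\kappa\circ G)'$ times a smooth function of $\kappa\circ G$. Hence $J(\eta)=O(1/\eta)$, and we may differentiate under the expectation.

For a stationary field, $\frac d{d\eta}\mathbb E=-2i\,\mathbb E\,\partial_{\bar z}$. Therefore
$$J'(\eta)=4\,\mathbb E\big[\chi(G)\,v_h(G)\,|G'|^2\big],$$
so $\int_\eta^\infty J=-Q_{\chi v_h}(\eta)$. Taking expectations in (23) and integrating gives (22).

Finally, $|\phi(G^+)-\phi(G)|\le C(A|\Delta|+|\Delta|^2)$, and in both cases $\|\Delta\|_2\le C(A/\eta+\eta^{-3/2})$. This gives the last assertion. ∎

*Proof of Theorem 3.3:* a) Condition on $E$, and put $\Lambda=\sum_iv_{h_{\sigma_i}(E)}$. By (8), each step increases $\epsilon$ by at most a constant factor. Summing Proposition 4.6 over the $r$ steps in (11) gives
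$$\int_\eta^\infty(Q^X_\chi-Q^S_\chi)=Q^X_{\chi\Lambda}(\eta)-\frac{\chi(g)\Lambda(g)}{2\beta\eta^2}+O(\epsilon(\eta)),$$
where $X$ and $S$ refer to the limiting local laws, and $\epsilon$ is that of the noise.

Suppose that two signals give the same limit, but $\Lambda_1(g)\ne\Lambda_2(g)$. Then $\Lambda_1-\Lambda_2$ has no zero on a neighborhood $U$ of $g$. Subtract the two identities and divide the test function by $\Lambda_1-\Lambda_2$. We obtain
$$Q_\chi^X(\eta)=\frac{\chi(g)}{2\beta\eta^2}+O(\epsilon(\eta))\qquad\text{for all }\chi\in C_c^\infty(U). \tag{24}$$

We apply (21) and (24) to two potentials that are radial in $\kappa$ and have $\chi\ge0$.

First take $\chi(g)=1$. Then $\phi\asymp|\kappa|^2$, so
$$\eta^2D(\eta)\le C+C\eta^{-1/2}(\eta/4)^2D(\eta/4).$$
Hence $\eta^2D(\eta)$ is bounded and $\epsilon(\eta)=o(\eta^{-2})$.

Next take a nonzero $\chi$ supported in a small annulus $\delta/2<|\kappa|<\delta$. Then (24) gives $\mathbb P(|\kappa(G(i\eta))|\ge\delta)=o(\eta^{-2})$, for every small $\delta$.

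The first potential is bounded and asymptotic to $|y-g|^2$ at $g$. So (24) for that potential now gives (2). Consequently $\Lambda_1(g)=\Lambda_2(g)$ for almost every $E$ at which (2) fails.

Finally, $g+h_\sigma(E)=(1/\sigma-T(E+i0))/E$. So $\Lambda(g)$ equals (3) multiplied by $E\,|\operatorname{Im}T(E+i0)|>0$.

b) For $\sigma<\sigma_{\rm BREAK}$, consider the Herglotz function $H_\sigma=1/(T-1/\sigma)$. It is real, analytic and bounded on $\mathbb R\setminus[a,b]$, so its representing measure is carried by $(a,b)$. Near each point of $(a,b)$, $|\operatorname{Im}T|$ is bounded below by (A4), so $H_\sigma$ is bounded there. The measure is therefore absolutely continuous.

We have $\Lambda(g(E))=E\sum_i\operatorname{Im}H_{\sigma_i}(E+i0)$. By a), two signals with the same limit thus have the same function $\sum_iH_{\sigma_i}$, up to a constant. Since $T$ is nonconstant, they have the same rational function $\sum_i(t-1/\sigma_i)^{-1}$, up to a constant. Its poles and residues determine the $\sigma_i$ and their multiplicities.

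On the given compact parameter set, the map to $K_{\sigma_1}\cdots K_{\sigma_r}\Pi_X$ is continuous and injective. By (11), a minimizer of its distance to $\Pi(S_n)$ is consistent. ∎

## V. Applications and Extensions

Theorem 4.2 limits the number of hidden signals even when nothing is known about the noise. Fix $\sigma,\varepsilon>0$, and choose $k$ such that $K_\sigma^k\mathcal M$ lies within $\varepsilon/2$ of $\mathcal W$. Under (A1) alone, if at least $k$ of the $\sigma_i$ equal $\sigma$, then (11) gives $\mathbb P(d(\Pi(S_n),\mathcal W)>\varepsilon)\to0$. An observed departure from Wigner–Dyson statistics therefore bounds the number of signals of that strength.

For the additive model $X_n+\sum_i\theta_iu_iu_i^*$, the determinant ratio in Proposition 4.1 becomes $1+\theta u^*(X_n-\lambda)^{-1}u$. With $h=1/\theta$, the proofs of Theorems 3.1 and 3.2a apply unchanged.

The results have several limits. They concern the presence, number and strengths of the signals, and do not recover the vectors $u_i$. The test and the estimator use $\Pi_X$, and we give no rates in $n$. Theorem 3.2b is a worst-case statement, and does not say that every Wigner–Dyson noise hides weak signals. For noise that obeys (2) without being Wigner–Dyson, we prove detection and leave estimation open.

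## VI. Conclusion

The limiting noise spectrum determines where PCA breaks down. For invariant noise with known limiting local statistics, that point is the worst-case detection threshold when those statistics are Wigner–Dyson, and otherwise the threshold is zero. When the noise is regular and the Dyson–Mehta law fails across its spectrum, the signal eigenvalues also remain identifiable. They are then encoded, through (3), in the values of the T-transform inside the noise spectrum.
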